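# A LOCALLY IDEAL PENALTY FUNCTION FOR INEQUALITY AND CONIC CONSTRAINTS UNDER AN ERROR BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract**

For equality constraints with independent normals, Christianson gave a differentiable penalty function which has no penalty parameter and inherits the strict second order minima and the conditioning of the constrained problem. We construct a parameter free penalty function for constraints $k(u)\in K$, where $K$ is any closed convex set. We assume only twice continuously differentiable data and a local error bound at the feasible points. The function is continuously differentiable, and each of its values depends on the data and their first derivatives at two points. On a neighbourhood, possibly very small, of the set of Karush–Kuhn–Tucker (KKT) points, its stationary points, local minima and strict second order minima are exactly those of the constrained problem. For polyhedral, second order cone and semidefinite constraints, its curvature at a KKT point equals that of the constrained problem along the critical cone, and equals one along the polar cone. Multipliers need not be unique or strictly complementary.

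**Key Words.** Conic constraints, critical cone, differentiable penalty function, error bound, inequality constraints, second order conditions.

**1. Introduction and Notation.** We study the problem

$$\text{Minimize } f(u) \text{ subject to } k(u)\in K,$$

where $f$ and $k$ are twice continuously differentiable on $\mathbb R^n$, and $K$ is a nonempty closed convex set in a Euclidean space.

When $K=\{0\}$ and the constraint normals are independent, Christianson (Ref. 1, Theorem 2.1) removed the parameter from Fletcher's penalty function (Ref. 2). A feasible point is a strict second order minimum of his function exactly when it is one for the constrained problem. The Hessian there agrees with that of the Lagrangian on the tangent space, and is the identity on the normal space.

We extend this result in three directions. Inequality and conic constraints are admitted, independence is weakened to an error bound, and degenerate local minima are preserved as well. Our correspondence holds on an open set containing the KKT points, whereas that of Ref. 1 holds on the feasible set. Section 6 shows that inequalities force a change of this kind.

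Let $\mathcal M=\{u:k(u)\in K\}$. Write $g$ and $H$ for the gradient and Hessian of $f$, and $N$ for the Jacobian of $k$. A prime denotes a transpose, and $|\cdot|$ is the Euclidean norm. Let $S$ be the set of *KKT points*, that is, of $u\in\mathcal M$ for which some $\lambda$ satisfies

$$g(u)=N(u)'\lambda,\qquad \lambda\cdot(y-k(u))\ge0\ \text{ for all } y\in K.$$

Let $\delta(y)$ be the distance from $y$ to $K$ in any fixed norm. The *error bound* holds at $u^*\in\mathcal M$ if, for some $c$,

$$\operatorname{dist}(x,\mathcal M)\le c\,\delta(k(x))\quad\text{for all } x \text{ near } u^*. \tag{1}$$

This condition is also called metric subregularity. It follows from independence of the active normals, from the Mangasarian–Fromovitz and Robinson conditions, and from $k$ being affine with $K$ polyhedral (Ref. 5).

Finally, fix a function $\omega(y,\mu)$, infinitely differentiable for $\mu>0$ and convex in $y$, such that for some $c_0$

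$$|\omega-\delta|\le c_0\mu,\qquad |\partial_y\omega|+|\partial_\mu\omega|\le c_0,\qquad |\partial_y^2\omega|\le c_0/\mu. \tag{2}$$

Convolving $\delta$ with a mollifier of radius $\mu$ always gives one. For equalities $y_i=0$ and inequalities $y_i\ge0$, with the $\ell_1$ norm, we may sum the terms $\sqrt{y_i^2+\mu^2}$ and $\frac12(\sqrt{y_i^2+\mu^2}-y_i)$ respectively.

**2. Linearised Subproblems.** In Ref. 1 the Lagrangian is evaluated after one Newton step towards the constraints. With inequalities we do not know which constraints this step should make active, and with dependent normals their linearisation may be inconsistent. We use a short proximal step instead.

For real $\kappa\ge1$ put

$$t=2^{-\kappa},\qquad \rho=\kappa^{1/6},\qquad \mu=t^2/\rho^4,$$

and write $t_j,\rho_j,\mu_j$ for the values at $\kappa=j$. The model of the problem based at $w$ is the smooth convex function

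$$\ell_{w,\kappa}(v)=f(w)+g(w)\cdot(v-w)+\rho\,\omega\big(k(w)+N(w)(v-w),\mu\big).$$

Let $v(u,w,\kappa)$ be the minimizer of $\ell_{w,\kappa}(v)+\frac\kappa2|v-u|^2$. By the implicit function theorem it is continuously differentiable in its arguments. For positive integers $j$, put $m_j=v(u,u,j)$.

For the estimates, fix $u^*\in\mathcal M$ and a closed ball $B$ about $u^*$, of radius $b\le1$, on which (1) holds. Let $B_0$ be the concentric open ball of radius $b/2$. Let $\bar x$ denote a point of $\mathcal M$ nearest to $x$, so that $|x-\bar x|\le b$ on $B$. The letter $C$ denotes constants which depend only on the problem, on $u^*$ and on our fixed auxiliary functions.

By (1) there is an $R$ such that

$$F(x):=f(x)+R\,\delta(k(x))\ \ge\ f(\bar x)+|x-\bar x|\quad\text{on } B. \tag{3}$$

This is the usual exact penalty inequality (Ref. 4). Since $F$ is a supremum of functions with uniformly bounded Hessians on $B$, the function $F(x)+C|x|^2$ is convex there. Taylor's theorem and (2) give

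$$|\ell_{w,\kappa}(x)-f(x)-\rho\,\delta(k(x))|\le C\rho\,(|x-w|^2+\mu) \tag{4}$$

for $x,w$ within distance 2 of $u^*$.

We shall use the following test: *if $u\in\mathcal M$ and $F(x)\ge f(u)-C|x-u|^2$ for $x$ near $u$, then $u\in S$.* Indeed, the convex function $z\mapsto g\cdot z+R\,\delta(k+Nz)$, formed at $u$, is then minimized at $z=0$. Hence $g=N'\lambda$ with $-\lambda\in R\,\partial\delta(k(u))$, which gives the KKT conditions. In particular, by (3), a constrained local minimum at which (1) holds belongs to $S$.

**Lemma 2.1.** Let $b$ be small enough and $\kappa$ large enough. Let $v,w\in B$ and $\ell=\ell_{w,\kappa}$, and suppose that $a=\nabla\ell(v)$ satisfies $|a|\le1$. Put $\eta^2=|v-w|^2+\mu$. Then

$$|v-\bar v|+\delta(k(v))\le C\eta^2,\qquad |\ell(v)-f(\bar v)|\le C\rho\eta^2, \tag{5}$$

$$F(x)\ge \ell(v)+a\cdot(x-v)-C|x-v|^2-C\rho^2\eta^2\quad\text{for } x\in B. \tag{6}$$

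**Proof.** For feasible $y$ within distance 2 of $u^*$, (4) and the convexity of $\ell$ give

$$f(y)\ge\ell(v)+a\cdot(y-v)-C\rho(|y-v|^2+\eta^2).$$

Take $y=\bar v$, and apply (3) and (4) at $v$. Since $|v-\bar v|^2\le bc\,\delta(k(v))$, we obtain

$$(\rho-R)\,\delta(k(v))\le C\rho\,\big(b\,\delta(k(v))+\eta^2\big),$$

with $C$ independent of $b$. For $Cb\le\frac14$ and $\rho\ge2R$ this gives $\delta(k(v))\le C\eta^2$. Now (5) follows from (1) and (4).

Next take $y=\bar x$, and note that $|\bar x-v|\le2|x-v|+|v-\bar v|$. Together with (3), this shows that the convex function

$$\Theta(x)=F(x)-\ell(v)-a\cdot(x-v)+C|x-v|^2$$

is at least $-C\rho\eta^2$ when $x\in B$ and $|x-v|\le\eta$. By (5), $\Theta(v)\le C\rho\eta^2$. Convexity along the segment from $v$ to $x$ therefore gives $\Theta(x)\ge-C\rho\eta|x-v|$ when $|x-v|>\eta$. In both cases (6) follows. **QED.**

**Lemma 2.2.** Let $u\in B_0$, let $j$ be large enough, and suppose that $|m_j-u|\le2t_j$. Then $\delta(k(u))\le Ct_j$, and

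$$|v(u,w,\kappa)-m_j|\le Ct_j/\rho_j^2\quad\text{whenever } |\kappa-j|\le1 \text{ and } |w-u|\le3t_j.$$

**Proof.** The values of $t,\rho,\mu$ at $\kappa$ and at $j$ agree up to constant factors. Lemma 2.1 applies to $\ell_{u,j}$ at $m_j$, with $a=j(u-m_j)$ and $\eta=O(t)$. Thus $\delta(k(m_j))=O(t^2)$, which gives the first claim.

Put $\ell=\ell_{w,\kappa}$, $v=v(u,w,\kappa)$ and $d=v-m_j$. Since $|\nabla\ell|\le C\rho$, we have $|v-u|\le C\rho/\kappa$, so $v\in B$. By (4), both $\ell(m_j)$ and $\ell_{u,j}(m_j)$ equal $f(m_j)+O(\rho t^2)$, and $\ell(v)\ge F(v)-C\rho(|d|^2+t^2)$. Hence (6) gives

$$\ell(v)\ge\ell(m_j)+j(u-m_j)\cdot d-C\rho|d|^2-C\rho^2t^2.$$

Convexity gives $\ell(m_j)\ge\ell(v)-\kappa(u-v)\cdot d$. Adding the two inequalities,

$$\kappa|d|^2\le 2t_j|d|+C\rho|d|^2+C\rho^2t^2.$$

Since $\kappa=\rho^6$, the second claim follows. **QED.**

We now select, in a differentiable way, the last $j$ for which the step has length at most about $t_j$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ which equals 1 on $(-\infty,1]$ and 0 on $[2,\infty)$. Put

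$$e_j(u)=\frac{|m_j-u|^2}{t_j^2}+\frac{\omega(k(u),\mu_j)^2}{t_j},\qquad \chi_1=1,\qquad \chi_j=\chi(e_j)\quad(j\ge2).$$

For $u\notin S$ define

$$\sigma_j=\chi_j\prod_{i>j}(1-\chi_i),\qquad m(u)=\sum_j\sigma_jm_j,\qquad \kappa(u)=\sum_j j\,\sigma_j.$$

When only finitely many $\chi_j$ are nonzero, the weights $\sigma_j$ sum to one.

**Lemma 2.3.** Let $U$ be open, and let (1) hold at every point of $\mathcal M\cap U$. Then $U\setminus S$ is open. Locally on this set only finitely many $\chi_j$ are nonzero, so $m$ and $\kappa$ are continuously differentiable there. If $u\notin S$ tends to $u^*\in S\cap U$, then $\kappa=\kappa(u)\to\infty$, and eventually

$$\frac tC\le|m-u|\le Ct,\qquad |v(u,m,\kappa)-m|\le \frac{Ct}{\rho^2},\qquad |\nabla m|\le C,\qquad |\nabla\kappa|\le \frac Ct. \tag{7}$$

**Proof.** Near an infeasible point, the second term of $e_j$ tends uniformly to infinity. So consider a feasible $u^*\in U$, and let $u\in B_0$. If $e_{j+1}(u)\le2$, Lemma 2.2 gives $|m_j-u|\le(2^{-1/2}+o(1))t_j$ and $\omega(k(u),\mu_j)=O(t_j)$. Hence there is a $j_0$ such that

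$$e_{j+1}(u)\le2\ \text{ implies }\ e_j(u)<1\qquad(u\in B_0,\ j\ge j_0). \tag{8}$$

Suppose that $u\in S$, with multiplier $\lambda$. Then $g\cdot d=\lambda\cdot Nd\ge-C|\lambda|\,\delta(k+Nd)$ for all $d$. For large $j$ it follows that $\ell_{u,j}\ge f(u)-c_0\rho_j\mu_j$ everywhere, while $\ell_{u,j}(u)\le f(u)+c_0\rho_j\mu_j$. Thus $j|m_j-u|^2\le4c_0\rho_j\mu_j$, and $e_j(u)\to0$.

Conversely, suppose that $u\in B_0$ and $e_j(u)\le2$ for all large $j$. Then $u$ is feasible. Apply (5) and (6) to $\ell_{u,j}$ at $m_j$, and let $j\to\infty$. This gives

$$F(x)\ge f(u)-C|x-u|^2\quad\text{for } x\in B, \tag{9}$$

so $u\in S$ by our test. The two arguments also show that (9) holds for every $u\in S\cap B_0$.

If $u^*\notin S$, then $e_j(u^*)>2$ for some $j\ge j_0$. This persists on a neighbourhood of $u^*$, and by (8) it holds there for all later indices. The claims about $U\setminus S$ follow.

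Now let $u\to u^*\in S$ with $u\notin S$, and let $J$ be the last index with $\chi_J(u)>0$. Each $e_j$ is continuous and $e_j(u^*)\to0$, so $J\to\infty$. By (8), $\chi_{J-1}=1$ near $u$. For $i>J$ the nonnegative function $\chi_i$ vanishes at $u$, and hence so does its gradient. The values and gradients of $m$ and $\kappa$ at $u$ are therefore those of

$$m_{J-1}+\chi_J(m_J-m_{J-1})\qquad\text{and}\qquad J-1+\chi_J.$$

By Lemma 2.2, the points $m_{J\pm1}$, $m$ and $v(u,m,\kappa)$ all lie within $Ct/\rho^2$ of $m_J$. Also $e_J<2$ and $e_{J+1}>1$, and the second term of $e_{J+1}$ is $O(t)$. This proves the first two parts of (7).

For $j=J-1,J$, differentiate the stationarity equation of $m_j$ in a unit direction $\dot u$. This gives

$$j(\dot m_j-\dot u)+N'D(N\dot m_j+\xi)=O(\rho),$$

where $\xi=\dot N(m_j-u)=O(t)$, and $D=\rho_j\partial_y^2\omega$ is positive semidefinite with norm $O(\rho^5/t^2)$. Take the inner product with $\dot m_j$, and use $y\cdot D(y+\xi)\ge-\frac14\xi\cdot D\xi$. Then

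$$j|\dot m_j|^2\le(j+C\rho)|\dot m_j|+C\rho^5,$$

so $|\nabla m_j|\le C$. Consequently $|\nabla\chi_J|\le C/t$, and the rest of (7) follows. **QED.**

**3. Stationary Points and Local Minima.** On $S$ put $\phi=f$. For $u\notin S$ take $\kappa=\kappa(u)$ and $\ell=\ell_{m(u),\kappa}$, and define

$$\phi(u)=\min_v\Big\{2\ell(v)+\frac{\kappa+1}2|v-u|^2\Big\}-\min_v\Big\{\ell(v)+\frac\kappa2|v-u|^2\Big\}. \tag{10}$$

No constant in this definition depends on $f$ or $k$. If both minima were attained at the same $v$, the large terms would cancel and leave

$$\Gamma(v)=\ell(v)+\tfrac12|v-u|^2.$$

This has the shape of Christianson's function: a corrected value of $f$ at a displaced point, plus half the squared displacement.

We call a local minimum $u^*$ *strict second order* if the function exceeds its value at $u^*$ by at least a fixed positive multiple of $|u-u^*|^2$ at all admissible $u$ nearby. Section 4 shows that this agrees with the definition of Ref. 1 in the setting of that paper.

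**Theorem 3.1.** Let $f,k$ be twice continuously differentiable on $\mathbb R^n$, let $K$ be closed and convex, and let $U$ be an open set such that (1) holds at every point of $\mathcal M\cap U$. Then $\phi$ is continuously differentiable on $U$, and there is an open set $V$, with $S\cap U\subset V\subset U$, such that:

(a) the stationary points of $\phi$ in $V$ are exactly the points of $S\cap U$;

(b) a point of $V$ is a constrained local minimum of $f$ if and only if it is an unconstrained local minimum of $\phi$. The same is true of strict local minima, and of strict second order minima.

Every constrained local minimum in $U$ lies in $V$.

**Proof.** By Lemma 2.3, $\phi$ is continuously differentiable on $U\setminus S$. Fix $u^*\in S\cap U$, put $f^*=f(u^*)$, and let $u\notin S$ be close to $u^*$.

Let $\kappa_1=\kappa$ and $\kappa_2=(\kappa+1)/2$, and let $v_i$ minimize $\ell(v)+\frac12\kappa_i|v-u|^2$. Put

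$$p_i=u-v_i,\qquad a_i=\nabla\ell(v_i)=\kappa_ip_i,\qquad \Delta=p_2-p_1,\qquad r=2a_2-a_1=p_2+\kappa\Delta.$$

Convexity gives $(a_1-a_2)\cdot\Delta\ge0$, that is, $(\kappa-1)\,p_2\cdot\Delta\ge2\kappa|\Delta|^2$. Hence $p_2\cdot\Delta\ge2|\Delta|^2$ and $p_1\cdot\Delta\ge|\Delta|^2$, so

$$|\Delta|\le|p_1|\le|p_2|\le2|p_1|,\qquad |r|^2\ge|p_2|^2+\kappa^2|\Delta|^2. \tag{11}$$

By (7), $|p_1|$ and $|p_2|$ lie between positive multiples of $t$. Thus $a_i\to0$, and Lemma 2.1 applies at $v_i$ with

$$\eta_1=O(t/\rho^2),\qquad \eta_2=O(t/\rho^2+|\Delta|).$$

*The gradient off $S$.* In differentiating (10) we may hold the minimizers fixed. This gives

$$\nabla\phi=r+(\nabla m)'\big[2\partial_w\ell(v_2)-\partial_w\ell(v_1)\big]+\Big[\tfrac12\big(|p_2|^2-|p_1|^2\big)+2\partial_\kappa\ell(v_2)-\partial_\kappa\ell(v_1)\Big]\nabla\kappa. \tag{12}$$

Here $\partial_w\ell(v_i)$ is the Hessian of $f-\lambda\cdot k$ at $m$, with $\lambda=-\rho\,\partial_y\omega$, applied to $v_i-m$. It is therefore $O(\rho\eta_i)$. By (2) and (5), the value of $\omega$ occurring in $\ell(v_i)$ is $O(t^2)$. Since $d\rho/d\kappa=O(\rho^{-5})$ and $d\mu/d\kappa=O(\mu)$, we get $\partial_\kappa\ell(v_i)=O(t^2/\rho^3)$. Finally, $|p_2|^2-|p_1|^2=O(t|\Delta|)$. So by (7) and (11),

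$$\nabla\phi=r+O(t/\rho+\rho|\Delta|)=r+O(|r|/\rho),\qquad t/C\le|r|\le C\kappa t. \tag{13}$$

Thus $\nabla\phi(u)$ is nonzero for $u\notin S$ near $u^*$, and it tends to zero as $u\to u^*$.

*Comparison with $f$.* Let $G(v)=\ell(v)+\frac\kappa2|v-u|^2$. Then $\phi=\min(G+\Gamma)-\min G$, and the strong convexity of $G$ gives

$$\Gamma(v_2)+\tfrac\kappa2|\Delta|^2\le\phi(u)\le\Gamma(v_1). \tag{14}$$

By (5), $\ell(v_2)\ge f(\bar v_2)-C\rho|\Delta|^2-o(t^2)$ and $|u-\bar v_2|=|p_2|+O(t^2)$. If $u$ is feasible, then (6) with $x=u$ and $v=v_1$ gives

$$f(u)\ge\ell(v_1)+(\kappa-C)|p_1|^2-o(t^2)\ge\Gamma(v_1).$$

Writing $x(u)=\bar v_2$, we conclude that near $u^*$

$$\phi(u)\ge f(x(u))+\tfrac14|u-x(u)|^2,\qquad\text{and}\qquad \phi\le f\ \text{ on }\mathcal M. \tag{15}$$

These inequalities also hold on $S$, with $x(u)=u$. In either case $x(u)$ is feasible and tends to $u^*$ with $u$.

*The gradient on $S$.* Put $\epsilon=|u-u^*|$. By (5), and (9) at $u^*$, we have $\ell(v_1)\ge f^*-C(\epsilon^2+t^2)$. Then (6) with $x=u^*$ gives

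$$\kappa|p_1|(|p_1|-\epsilon)\le C(\epsilon^2+t^2).$$

For large $\kappa$ this forces $|p_1|\le2\epsilon$. Recall that $\kappa=\log_2(1/t)$, and use (6) with $x=u^*$ once more. For $i=1,2$ we obtain

$$t\le C\epsilon,\qquad |a_i|\le C\kappa t\le C\epsilon\log(1/\epsilon),\qquad \ell(v_i)\le f^*+C\epsilon^2\log(1/\epsilon). \tag{16}$$

By (9) and (14)–(16), $\phi(u)-f^*=O(\epsilon^2\log(1/\epsilon))$. For $u\in S$ the same follows from (9), applied at $u$ and at $u^*$. So $\phi$ is differentiable at $u^*$ with zero gradient. Together with (13), this proves that $\phi$ is continuously differentiable on $U$. It also proves (a), with $V$ a union of small neighbourhoods of the points of $S\cap U$.

*Minima.* A local minimum of either kind in $V$ belongs to $S$, so (15) holds near it. The second inequality in (15) transfers each of the three kinds of minimum from $\phi$ to $f$. The first transfers them from $f$ to $\phi$, where for second order growth we use

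$$|u-u^*|^2\le2|u-x(u)|^2+2|x(u)-u^*|^2.$$

The last assertion holds because constrained local minima in $U$ belong to $S$. **QED.**

If the error bound holds at every feasible point, we may take $U=\mathbb R^n$. If $f$ and $k$ have $s\ge2$ continuous derivatives, the implicit function theorem shows that $\phi$ has $s-1$ on $U\setminus S$.

**4. Strict Second Order Minima.** We now determine the curvature of $\phi$ at a point $u^*\in S\cap U$. Call the constraints *reducible* at $u^*$ if, near $u^*$,

$$\mathcal M=\{u:\tilde k(u)\in\tilde K\},\qquad \tilde k(u^*)=0,$$

where $\tilde k$ is twice continuously differentiable, $\tilde K$ is a closed convex semialgebraic cone, and this description also satisfies the error bound.

Given (1), this is automatic when $K$ is a product of polyhedra, second order cones and semidefinite cones (compare Ref. 5). For a polyhedron, use $k-k(u^*)$ and the tangent cone. For a semidefinite constraint, use the Schur complement of the block on which $k(u^*)$ is positive definite. A second order cone is left unchanged at its vertex, and is given by one smooth inequality at its other boundary points. In each case $\delta(k)\le C\operatorname{dist}(\tilde k,\tilde K)$ near $u^*$.

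Evaluate $g$, $H$ and the Jacobian $\tilde N$ of $\tilde k$ at $u^*$. Let $A(\lambda)$ be the Hessian of $\lambda\cdot\tilde k$ there, and let $\tilde K^*$ be the cone of vectors having nonnegative inner product with all of $\tilde K$. The multiplier set, the critical cone and the curvature of the problem are

$$\Lambda=\{\lambda\in\tilde K^*:g=\tilde N'\lambda\},\qquad T=\{z:\tilde Nz\in\tilde K,\ g\cdot z\le0\},$$

$$q(z)=\sup_{\lambda\in\Lambda}\ z\cdot(H-A(\lambda))z.$$

Let $Qh$ be the point of $T$ nearest to $h$, and put $Ph=h-Qh$. Then $P$ is the projection onto the polar cone of $T$. Both maps are linear when $T$ is a subspace.

The next lemma belongs to the known second order theory (Refs. 5, 6). We prove it in the form which we need.

**Lemma 4.1.** Let the constraints be reducible at $u^*\in S\cap U$. Then $q$ is finite and continuous on $T$. If $y\in T$ and $\epsilon\to0^+$ along a sequence, then:

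(i) feasible points $x=u^*+\epsilon y+o(\epsilon)$ satisfy $f(x)\ge f^*+\frac12\epsilon^2q(y)-o(\epsilon^2)$;

(ii) given $\gamma>0$ and $y_\epsilon\in T$ with $y_\epsilon\to y$, there are feasible points $x=u^*+\epsilon y_\epsilon+O(\epsilon^2)$ which eventually satisfy $f(x)\le f^*+\frac12\epsilon^2(q(y)+\gamma)$.

**Proof.** Let $E=\{\lambda\in\tilde K^*:|\lambda|\le R\}$. For large $R$, inequality (3) holds near $u^*$ for

$$\tilde F=f+R\operatorname{dist}(\tilde k,\tilde K)=\max_{\lambda\in E}\,(f-\lambda\cdot\tilde k).$$

By (9) we have $\tilde F(x)\ge f^*-C|x-u^*|^2$, so the argument for our KKT test shows that $\Lambda\cap E$ is nonempty. Define the continuous function $q_R\le q$ by restricting the supremum to $\Lambda\cap E$. Since $E$ is compact and convex, the minimax theorem gives

$$\inf_\xi\max_{\lambda\in E}\big\{(g-\tilde N'\lambda)\cdot\xi+y\cdot(H-A(\lambda))y\big\}=q_R(y).$$

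Choose $\xi$ attaining this infimum to within $\gamma/2$, and put $w=u^*+\epsilon y_\epsilon+\frac12\epsilon^2\xi$. For $\lambda\in E$ we have $(g-\tilde N'\lambda)\cdot y_\epsilon\le0$. Taylor's theorem therefore gives $\tilde F(w)\le f^*+\frac12\epsilon^2(q_R(y)+\gamma)$ for small $\epsilon$. Also $\operatorname{dist}(\tilde k(w),\tilde K)=O(\epsilon^2)$. Thus $x=\bar w$ satisfies (ii), even with $q_R$ in place of $q$.

For $x$ as in (i) and any $\lambda\in\Lambda$,

$$f(x)\ge f(x)-\lambda\cdot\tilde k(x)=f^*+\tfrac12\epsilon^2\,y\cdot(H-A(\lambda))y+o(\epsilon^2).$$

Applied to the points just constructed, this shows that $q=q_R$ on $T$. Applied in general, it proves (i). **QED.**

**Theorem 4.1.** Under the hypotheses of Theorem 3.1, let the constraints be reducible at $u^*\in S\cap U$.

(a) As $h\to0$,

$$\phi(u^*+h)=f(u^*)+\tfrac12q(Qh)+\tfrac12|Ph|^2+o(|h|^2). \tag{17}$$

(b) If $T$ is a subspace, and $q(z)=z\cdot Wz$ on $T$ for a symmetric matrix $W$, then $\phi$ is twice differentiable at $u^*$ with Hessian $QWQ+P$.

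(c) If $q(z)>0$ for all nonzero $z\in T$, then $|u-u^*|\le C|\nabla\phi(u)|$ for $u$ near $u^*$.

**Proof.** Take any sequence $u=u^*+\epsilon h_\epsilon$ with $\epsilon\to0^+$ and $|h_\epsilon|=1$. It is enough to verify the claims along a subsequence. So we may assume that $h_\epsilon\to h$, and that either no term lies in $S$ or every term does.

In the first case we use the notation of the proof of Theorem 3.1. In the second we put $v_i=u$, read $\ell(v_i)$ as $f(u)$, set $p_i,a_i,\Delta,r,\eta_i$ to zero, and use (9) in place of (6).

By (16), the vectors $y_i=(v_i-u^*)/\epsilon$ are bounded, so we may assume that $y_i\to z_i$. By (5) and (16), $|v_i-\bar v_i|=O(\epsilon^2)$ and $f(\bar v_i)\le f^*+C\epsilon^2\log(1/\epsilon)$. Hence

$$\operatorname{dist}(\tilde Ny_i,\tilde K)+\max(g\cdot y_i,0)\le C\epsilon\log(1/\epsilon).$$

We use the Łojasiewicz inequality (Ref. 7, Corollary 2.6.7). It states that if $\psi_1,\psi_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $\psi_1$ vanishes wherever $\psi_2$ does, then $|\psi_1|\le C|\psi_2|^\theta$ for some $\theta>0$. With $\psi_1$ the distance to $T$, it gives

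$$|Py_i|=O(\epsilon^\beta)\quad\text{for some }\beta\in(0,1). \tag{18}$$

In particular $z_i\in T$ and $Qy_i\to z_i$.

Consider an index $i$ for which $\rho\eta_i=o(\epsilon)$. This holds for $i=1$. Let $y_\epsilon\to y$ in $T$, and substitute the points of Lemma 4.1(ii) into (6). By (16) and (18),

$$a_i\cdot(x-v_i)=\epsilon\,a_i\cdot(y_\epsilon-Qy_i)+o(\epsilon^2).$$

Since $\gamma$ is arbitrary, we obtain

$$\limsup\Big\{\frac{\ell(v_i)-f^*}{\epsilon^2}+\frac{a_i\cdot(y_\epsilon-Qy_i)}{\epsilon}\Big\}\le\tfrac12q(y)+C|y-z_i|^2.$$

The choice $y_\epsilon=Qy_i$ bounds $\ell(v_i)$ from above, while (5) and Lemma 4.1(i) bound it from below. Therefore

$$\ell(v_i)=f^*+\tfrac12\epsilon^2q(z_i)+o(\epsilon^2), \tag{19}$$

$$\limsup\ a_i\cdot(y_\epsilon-Qy_i)/\epsilon\le\tfrac12\big(q(y)-q(z_i)\big)+C|y-z_i|^2. \tag{20}$$

Off $S$ we have $a_i/\epsilon=\kappa_i(h_\epsilon-y_i)$, with $\kappa_i\to\infty$. So (20) implies that $(h-z_i)\cdot(y-z_i)\le0$ for every $y\in T$, which means that $z_i=Qh$. On $S$ we have $z_i=h\in T$, with the same conclusion.

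To include $i=2$ off $S$, combine (14) with (19) for $i=1$, and bound $\ell(v_2)$ from below by (5) and (9). This gives

$$\tfrac\kappa2|\Delta|^2\le C\epsilon^2+C\rho|\Delta|^2.$$

Hence $|\Delta|=O(\epsilon/\rho^3)$ and $\rho\eta_2=o(\epsilon)$. Thus (19) and (20) hold for both indices, with $z_1=z_2=z:=Qh$ and $p_i/\epsilon\to Ph$. Both $\Gamma(v_1)$ and $\Gamma(v_2)$ now have the expansion in (17), and (a) follows from (14).

For (b), take $y_\epsilon=Qy_i\pm\theta d$ in (20), with $d\in T$, and then let $\theta\to0$. This gives $Qa_i/\epsilon\to QWz$, and so $Qr/\epsilon\to QWQh$. Off $S$, (11) and (18) give

$$\kappa|P\Delta|\le C\log_2(1/t)\min(t,\epsilon^{1+\beta})=O\big(\epsilon^{1+\beta}\log(1/\epsilon)\big).$$

Hence $Pr/\epsilon\to Ph$, which is also true on $S$. By (13), $\nabla\phi(u)/\epsilon\to(QWQ+P)h$, as required.

For (c), take $y_\epsilon=(1\pm\theta)Qy_i$ in (20) and let $\theta\to0$. Since $q$ is homogeneous of degree two, this gives $a_i\cdot Qy_i/\epsilon\to q(z)$. If (c) were false, we could choose the sequence so that $r=o(\epsilon)$. Then (11) gives $z=h$. Off $S$ it also gives

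$$|a_1\cdot(Qy_1-Qy_2)|\le\kappa|p_1||\Delta|/\epsilon=o(\epsilon),$$

and on $S$ the left side is zero. Therefore

$$0=\lim r\cdot Qy_2/\epsilon=2q(h)-q(h)=q(h).$$

This is impossible, since $h$ is a unit vector in $T$. **QED.**

By (17) and Theorem 3.1, a reducible KKT point is a strict second order minimum exactly when $q$ is positive on $T\setminus\{0\}$. For independent equalities this is the definition used in Ref. 1.

The growth constant is also determined. Let $\alpha$ be the infimum of $q$ over the unit vectors of $T$, and suppose that $T\ne\mathbb R^n$. Since $|h|^2=|Qh|^2+|Ph|^2$, the least curvature of $\phi$ at $u^*$ is exactly $\min(\alpha,1)$.

When $K=\{0\}$, part (b) applies at every point of $S\cap U$, whatever the rank of $N$. In that case $T=\ker N$ and $\Lambda$ is an affine set, so finiteness of $q$ forces $z\cdot A(\lambda)z$ to be independent of $\lambda\in\Lambda$ for $z\in T$. We recover Christianson's Hessian

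$$Q(H-A)Q+P.$$

Part (b) gives the same formula for inequalities whose active normals are independent and whose active multipliers are positive.

**5. Other Penalty Functions.** Fletcher (Ref. 3) treated inequalities by means of a linearised quadratic subproblem. Continuously differentiable exact penalties for inequalities were developed by Glad and Polak (Ref. 8) and by Di Pillo and Grippo (Ref. 9). Later versions handle bounds explicitly (Ref. 10) or admit conic constraints (Ref. 11). These constructions use independence or nondegeneracy conditions, together with a parameter which must exceed a threshold depending on the problem.

The closest recent relatives of Ref. 1 are the constraint dissolving functions of Xiao, Liu and Toh (Ref. 12). For independent equalities and a sufficiently large parameter, these preserve stationary points and all local minima near the feasible set. Ref. 13 adds a convex set constraint under a constant rank form of nondegeneracy, but keeps that set as an explicit constraint. Ref. 14 eliminates the convex set and keeps the equalities. We know of no earlier differentiable penalty function for inequalities which is parameter free and has the curvature (17), even when the active normals are independent.

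Several ingredients of our construction are borrowed. Evaluation at a displaced point comes from Ref. 1. Each minimum in (10) is related to Fletcher's subproblem and to the forward-backward envelope (see Ref. 15). Subtracting two regularized minima is the device behind the D-gap function (Ref. 16), and our weights are those of a Richardson extrapolation. Huyer and Neumaier (Ref. 17) also use a single quantity to control both the penalty weight and the smoothing.

Simply letting Fletcher's parameter tend to infinity near a solution would remove the threshold, but would make the normal curvature unbounded. In (10) the weights $\kappa$ and $\rho$ also tend to infinity, and so eventually exceed every threshold. The subtraction then removes them from the second order expansion.

**6. Evaluation and Limitations.** The values of $f,k,g,N$ at $u$ determine whether $u\in S$ and, if not, they determine $m(u)$ and $\kappa(u)$. The same quantities at $m(u)$ then determine $\phi(u)$. All the subproblems are smooth, unconstrained and strongly convex. Second derivatives of the data enter only in the gradient (12).

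At an infeasible point, $\chi_j$ vanishes as soon as $\delta(k(u))\ge c_0\mu_j+\sqrt{2t_j}$. Near $S$, the last contributing index is $\log_2(1/|m-u|)+O(1)$. At other feasible points we have proved only that it is finite. Because $\kappa$ and $\rho$ grow slowly, the set $V$ can be extremely small, and we make no claim of numerical efficiency.

Three further restrictions cannot be avoided.

First, some constraint qualification is needed. Take $f(u)=u$ and the constraint $e^{-1/u^2}\sin(1/u)=0$, with the left side extended by zero at the origin. Every point $1/(j\pi)$ is a constrained local minimum. A differentiable function which equals $f$ and is stationary at all these points has derivative 1 somewhere between each consecutive pair. Its derivative cannot be continuous at zero.

Second, (17) can rule out a Lipschitz gradient. For $f=x^2+xy+y^2$ subject to $x\ge0$, the second order term at the origin is

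$$x_+^2+x_+y+y^2+\tfrac12(x-x_+)^2,\qquad x_+=\max(x,0),$$

which is not differentiable at $(0,1)$. If $\nabla\phi$ were Lipschitz near the origin, the functions $\phi(\epsilon h)/\epsilon^2$ would have uniformly Lipschitz gradients on bounded sets, and their limit would be differentiable.

Third, in Ref. 1 every feasible stationary point of the penalty function is a KKT point. We do not claim this for $\phi$ outside $V$, and with inequalities it cannot be had from finitely many evaluations. Consider the constraint $u\ge0$ on the line. Suppose that a rule assigns to each smooth $f$ a differentiable $\phi_f$, which equals $f$ and is stationary at every KKT point. Suppose also that each value $\phi_f(u)$ is unchanged when $f$ is altered away from some finite set, which may depend on $f$ and $u$.

For $f(u)=u$ we have $\phi_f(0)=0$ with zero derivative, so $\phi_f(u_0)<u_0/2$ for some $u_0>0$. Choose $u_-\in(u_0/2,u_0)$ and $u_+>u_0$ outside the finite set belonging to $u_0$. Alter $f$ near $u_\pm$, keeping its values at these two points, so that its derivative vanishes there and is positive elsewhere. The new penalty function equals $u_\pm$ at $u_\pm$, and is still less than $u_0/2$ at $u_0$. It therefore has a local minimum in $(u_-,u_+)$, at a feasible point which is not a KKT point.

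**7. Conclusion.** For twice continuously differentiable data and any closed convex $K$, a local error bound is enough for a continuously differentiable penalty function with no parameter to be chosen. Near the KKT set, this function has the same stationary points, local minima and strict second order minima as the constrained problem.

At reducible KKT points, Christianson's Hessian $Q(H-A)Q+P$ generalises to $q(Qh)+|Ph|^2$, with the critical cone in place of the tangent space. Whether these properties can be obtained on neighbourhoods large enough for practical computation is left open.
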